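\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\dn}{\partial_n}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{\bf Robust Stackelberg controllability for the heat equation with a boundary follower and overlapping regions:\\ the exact range of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a hierarchic control problem for the heat equation. A distributed leader must bring the state to zero, while a boundary follower tracks a target against the worst disturbance. Hern\'andez-Santamar\'ia and Peralta solved this problem when the prices $\ell$ of the follower and $\gamma$ of the disturbance are both large. Assuming that the leader's set, which need only be measurable, meets the tracking region in positive measure, we show that the problem is solvable for every $\ell>0$ precisely when $\gamma\ge\gamma_*$, the norm of the disturbance-to-output operator. The leader can be taken bounded. The target must decay like $e^{-K/(T-t)}$ in $L^2$, and this order is optimal if the tracking region contains a ball on which the leader does not act. When the two regions share an open set, we also treat nonlinearities with $f(0)=0$ and $f'$ bounded and Lipschitz. In that case the admissible prices depend on the size of the data, and extra integrability of the data is required in dimension $N\ge5$.
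\end{abstract}

\noindent\textbf{MSC2020:} 49J20; 93B05; 93B07; 49K35

\section{Introduction}

A control system often has to serve several purposes at once. One way to reconcile them is to assign each purpose to a different control and to rank the controls. For parabolic equations this idea goes back to J.-L. Lions \cite{Lions}: a \emph{follower} minimizes a cost, and a \emph{leader}, who anticipates this reaction, pursues a controllability goal.

Araruna, Fern\'andez-Cara and Santos \cite{AFS} obtained exact controllability to trajectories in this framework, with several followers in Nash equilibrium. Boundary followers were considered in \cite{AFdS} and dynamic boundary conditions in \cite{BMO}. The papers \cite{CFTV,Villa} study a different hierarchy, in which controllability is the follower's task. Hern\'andez-Santamar\'ia and de Teresa \cite{HdT} gave a distributed follower a robust control problem in the sense of \cite{BTZ}. Hern\'andez-Santamar\'ia and Peralta \cite{HP} then moved this follower to the boundary. Their paper is the closest to ours.

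In the results known to us in which the leader has a null controllability goal, the follower's control is assumed to be sufficiently expensive. The optimality system is then weakly coupled, and the follower has little influence on the state. Here we remove this assumption from the main theorem of \cite{HP} and find the exact range of parameters. We also weaken the hypotheses on the leader's region and on the target, and we treat the semilinear equation, which is left open in \cite[Section 5]{HP}.

\subsection{The problem and its formulation}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded connected open set of class $C^2$ and let $T>0$. We fix a measurable set $\omega\subset\Omega$, a nonempty open set $\Od\subset\Omega$ and a nonzero function $\rho\in L^\infty(\partial\Omega)$. We write $Q$, $Q_\omega$, $Q_d$ and $\Sigma$ for the products of $\Omega$, $\omega$, $\Od$ and $\partial\Omega$ with $(0,T)$, and $\dn$ for the outward normal derivative. The state equation is
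\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+\psi&\text{in }Q,\\
y=\rho v&\text{on }\Sigma,\\
y(0)=y^0\in H^{-1}(\Omega).
\end{cases}
\end{equation}
Here $h\in L^2(Q_\omega)$ is the leader, $v\in L^2(\Sigma)$ the follower and $\psi\in L^2(Q)$ the disturbance. Given a target $y_d\in L^2(Q_d)$ and prices $\ell,\gamma>0$, set
\[
J_r(v,\psi;h)=\frac12\|y-y_d\|_{L^2(Q_d)}^2+\frac{\ell^2}2\|v\|_{L^2(\Sigma)}^2-\frac{\gamma^2}2\|\psi\|_{L^2(Q)}^2 .
\]

\begin{definition}
A pair $(\bar v,\bar\psi)\in L^2(\Sigma)\times L^2(Q)$ is a saddle point for the leader $h$ if
\[
J_r(\bar v,\psi;h)\le J_r(\bar v,\bar\psi;h)\le J_r(v,\bar\psi;h)\qquad\text{for all }(v,\psi)\in L^2(\Sigma)\times L^2(Q).
\]
We call $h$ a robust Stackelberg null control if it has exactly one saddle point and the corresponding state satisfies $y(T)=0$.
\end{definition}

Theorem 1.3 of \cite{HP} provides such a control in $L^2(Q_\omega)$ under the following assumptions: $f=0$, the function $\rho$ is smooth, $\omega$ is open and meets $\Od$, both $\ell$ and $\gamma$ are large enough, and $\varrho_1y_d\in L^2(Q_d)$. The weight $\varrho_1$ constructed there equals $e^{c/(T-t)^4}$ near $t=T$.

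\subsection{Main results}

For $m\in\mathbb R$, define
\[
\gamma_*(m)=\sup\big\{\|u\|_{L^2(Q_d)}:\ u_t-\Delta u+mu=\psi,\ u|_\Sigma=0,\ u(0)=0,\ \|\psi\|_{L^2(Q)}\le1\big\},
\]
and put $\gamma_*=\gamma_*(0)$. These numbers are positive and, by the maximum principle, nonincreasing in $m$. They do not depend on $\omega$, $\rho$ or $\ell$.

\begin{theorem}\label{main}
Assume that $f=0$ and $|\omega\cap\Od|>0$. There is $K>0$, depending only on $\Omega$, $\omega$ and $\Od$, such that the following holds for every $\ell>0$.
\begin{enumerate}
\item[(a)] If $\gamma\ge\gamma_*$, every leader has exactly one saddle point. Whenever
\begin{equation}\label{D}
D:=\|y^0\|_{H^{-1}(\Omega)}+\|e^{K/(T-t)}y_d\|_{L^2(Q_d)}<\infty,
\end{equation}
there is a robust Stackelberg null control with $\|h\|_{L^\infty(Q_\omega)}\le CD$, where $C$ does not depend on $y^0$ and $y_d$.
\item[(b)] If $\gamma<\gamma_*$, no leader has a saddle point, whatever the data.
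\end{enumerate}
\end{theorem}

In case (a) the robust Stackelberg null controls form a closed affine subspace of $L^2(Q_\omega)$, so exactly one of them has minimal norm. The threshold is easy to bound. For $m=0$ we have $\|\psi\|_{L^2(Q)}^2\ge\|u_t\|_{L^2(Q)}^2+\|\Delta u\|_{L^2(Q)}^2$, and hence
\[
\gamma_*\le\Big(\lambda_1^2+\frac{\pi^2}{4T^2}\Big)^{-1/2},
\]
where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$.

Weights of order $e^{C/(T-t)}$ are familiar for distributed followers with large prices, see \cite{HdT}. Our second result shows that the order in \eqref{D} cannot be lowered.

\begin{theorem}\label{sharp}
Assume that $f=0$, $\ell>0$ and $\gamma\ge\gamma_*$. Suppose that $\Od$ contains a ball $B$ of radius $r$ with $|B\cap\omega|=0$, and let $0\le k<r^2/4$. Then, for all $y_d$ outside a meagre subset of the Hilbert space
\[
Y_k=\{y_d:\ e^{k/(T-t)}y_d\in L^2(Q_d)\},
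\]
no initial datum $y^0\in H^{-1}(\Omega)$ admits a robust Stackelberg null control.
\end{theorem}

We turn to the semilinear equation. With $e^{t\Delta}$ denoting the Dirichlet heat semigroup, put
\[
p=\max\Big\{2,\frac{N+2}3\Big\},\qquad D_p=D+\|e^{t\Delta}y^0\|_{L^p(Q)}+\|y_d\|_{L^p(Q_d)}.
\]
For $N\le4$ we have $D_p\le CD$, so the data are those of Theorem \ref{main}. For $N\ge5$, $D_p$ is finite if \eqref{D} holds, $y^0\in L^p(\Omega)$ and $y_d\in L^p(Q_d)$.

\begin{theorem}\label{semi}
Assume that $\omega\cap\Od$ has nonempty interior. Let $f\in C^1(\mathbb R)$ satisfy $f(0)=0$, and suppose that $f'$ is bounded and $\Lambda$-Lipschitz. For each $\ell_0>0$ there is $C_*=C_*(\Omega,\omega,\Od,\rho,T,\|f'\|_\infty,\ell_0)$ such that, if $D_p<\infty$, $\ell\ge\ell_0$ and
\begin{equation}\label{cond}
\min\big\{\ell^2,\ \gamma^2-\gamma_*(\inf f')^2\big\}>C_*\Lambda D_p,
\end{equation}
then there is a robust Stackelberg null control $h\in L^\infty(Q_\omega)$.
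\end{theorem}

Condition \eqref{cond} covers data of any size when $\ell$ and $\gamma$ are large. It also covers all $\ell>0$ and $\gamma>\gamma_*(\inf f')$ when the data are small. In both cases the saddle point is global. For a distributed follower, $N\le6$ and large prices, a semilinear statement with thresholds independent of the data is given in \cite[Theorem 3]{HdT}.

Theorems \ref{main} and \ref{semi} rest on one observability inequality, valid for all $\ell,\gamma>0$. We prove it by working on short time intervals, whose length replaces $1/\ell$ and $1/\gamma$ as the small parameter. Since the inequality allows a source term, we never need the forward--backward optimality system to be well posed. In the semilinear case we do not prove that $J_r$ is convex--concave, which is the route considered in \cite{HP}. We check the saddle inequalities directly at the controlled trajectory.

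Section \ref{sec:lin} contains the observability inequality and the proof of Theorem \ref{main}. Theorems \ref{sharp} and \ref{semi} are proved in Sections \ref{sec:sharp} and \ref{sec:semi}. Section \ref{sec:end} collects some final comments.

\section{The linear case}\label{sec:lin}

Set $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$ and
\[
X=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega))\hookrightarrow C([0,T];H_0^1(\Omega)).
\]
Let $c\in L^\infty(Q)$, $G\in L^2(Q)$, $g\in L^2(\Sigma)$ and $u^0\in H^{-1}(\Omega)$. The problem $Lu+cu=G$, $u|_\Sigma=g$, $u(0)=u^0$ has a unique solution by transposition, $u\in L^2(Q)\cap C([0,T];H^{-1}(\Omega))$, see \cite{LM}. It satisfies
\begin{equation}\label{transp}
\langle u(T),w(T)\rangle+\iint_Qu\,(L^*w+cw)=\langle u^0,w(0)\rangle+\iint_QGw-\iint_\Sigma g\,\dn w\qquad(w\in X),
\end{equation}
and the test functions with $w(T)=0$ determine it in $L^2(Q)$. Uniformly in $\tau\le T$,
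\begin{equation}\label{energy}
\|u\|_{L^2(\Omega\times(0,\tau))}\le C\big(\|u^0\|_{H^{-1}}+\|G\|_{L^2(\Omega\times(0,\tau))}+\|g\|_{L^2(\partial\Omega\times(0,\tau))}\big).
\end{equation}
For globally Lipschitz $f$, the usual contraction argument solves \eqref{state} in the same class. We shall often use the trace inequality
\begin{equation}\label{trace}
\|\dn w\|_{L^2(\partial\Omega)}^2\le C\|\nabla w\|_{L^2(\Omega)}\|\Delta w\|_{L^2(\Omega)}\qquad(w\in H^2(\Omega)\cap H^1_0(\Omega)).
\end{equation}

When $c=0$ and $u^0=0$ we write $u=\mathcal S(G,g)$. The adjoint of $\mathcal S:L^2(Q)\times L^2(\Sigma)\to L^2(Q)$ sends $H$ to $(w,-\dn w)$, where $w\in X$, $L^*w=H$ and $w(T)=0$. By the Aubin--Lions lemma and \eqref{trace}, this adjoint is compact, and hence so is $\mathcal S$.

\subsection{The saddle point and its threshold}

For $a,b\in L^\infty(Q)$, consider the system
\begin{equation}\label{opt}
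\begin{cases}
Ly+ay=h\chi_\omega+\gamma^{-2}q&\text{in }Q,\\
L^*q+bq=(y-y_d)\chi_{\Od}&\text{in }Q,\\
y=\ell^{-2}\rho^2\dn q,\quad q=0&\text{on }\Sigma,\\
y(0)=y^0,\quad q(T)=0,
\end{cases}
\end{equation}
where $q\in X$ and $y$ is a solution by transposition. To a solution we associate the pair
\begin{equation}\label{pair}
\bar v=\ell^{-2}\rho\,\dn q,\qquad\bar\psi=\gamma^{-2}q.
\end{equation}

\begin{proposition}\label{saddle}
Let $f=0$, $\ell>0$ and $h\in L^2(Q_\omega)$. If $\gamma<\gamma_*$, there is no saddle point. If $\gamma\ge\gamma_*$, system \eqref{opt} with $a=b=0$ has a unique solution, which depends continuously on $h$, and \eqref{pair} is the only saddle point.
\end{proposition}

\begin{proof}
Let $S_0\psi$ and $S_1v$ be the restrictions to $Q_d$ of $\mathcal S(\psi,0)$ and $\mathcal S(0,\rho v)$. Then $\|S_0\|=\gamma_*$, and $y-y_d=S_1v+S_0\psi+e$ on $Q_d$, with $e$ independent of $(v,\psi)$. If $\gamma<\gamma_*$, then $\sup_\psi J_r(v,\psi;h)=+\infty$ for every $v$, so there is no saddle point.

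If $\gamma\ge\gamma_*$, then $J_r$ is convex in $v$ and concave in $\psi$. Its saddle points are therefore its critical points, that is, the solutions of
\begin{equation}\label{crit}
\ell^2v+S_1^*(S_1v+S_0\psi+e)=0,\qquad\gamma^2\psi-S_0^*(S_1v+S_0\psi+e)=0 .
\end{equation}
By the formula for $\mathcal S^*$, these equations are equivalent to \eqref{opt}--\eqref{pair}. Since $S_0$ and $S_1$ are compact, the Fredholm alternative reduces the proof to uniqueness for $e=0$.

Let $e=0$. Pairing the equations \eqref{crit} with $v$ and $\psi$ and adding gives
\[
\ell^2\|v\|^2+\|S_1v\|^2+\big(\gamma^2\|\psi\|^2-\|S_0\psi\|^2\big)=0 .
\]
Thus $v=0$ and $\|S_0\psi\|=\gamma\|\psi\|$, and \eqref{crit} yields $S_1^*S_0\psi=0$. Suppose that $\psi\ne0$. Then $\gamma=\gamma_*$ and $\psi$ attains the norm of $S_0$, so that
\[
4(S_0\psi^+,S_0\psi^-)=\|S_0|\psi|\|^2-\|S_0\psi\|^2\le0 .
\]
The heat kernel of $\Omega$ is positive, so a nonzero nonnegative source produces a solution that is positive in $\Omega$ for $t$ near $T$. Hence one of $\psi^\pm$ vanishes, and we may assume that $\psi\ge0$.

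The function $w=S_0^*S_0\psi$ solves $L^*w=(S_0\psi)\chi_{\Od}\ge0$ with $w(T)=0$. Consequently $w(T/2)>0$ and $w(t)\ge e^{(T/2-t)\Delta}w(T/2)$ for $t<T/2$. Hopf's lemma, applied to the right-hand side, gives $\dn w<0$ a.e.\ on $\partial\Omega\times(0,T/2)$. This contradicts $\rho\,\dn w=-S_1^*S_0\psi=0$.
\end{proof}

\subsection{Null controllability}

In this subsection $\ell,\gamma>0$ are arbitrary. We fix $M\ge1$ with
\[
\|a\|_\infty,\ \|b\|_\infty,\ \ell^{-2},\ \gamma^{-2}\le M,
\]
and we assume one of the following:
\begin{enumerate}
\item[(H1)] $\omega\cap\Od$ has nonempty interior;
\item[(H2)] $|\omega\cap\Od|>0$ and $a=b=0$.
\end{enumerate}
Choose concentric balls $B_j=B(x_0,jR)$ with $\overline{B_5}\subset\Od$ and $|\omega\cap B_2|>0$. Under (H1) we take $B_2\subset\omega$. A constant is called \emph{geometric} if it depends only on $\Omega$, $\omega$ and $\Od$. Constants denoted by $C$ may also depend on $\rho$, $T$ and $M$.

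Given any $\varphi\in X$, define $\theta$ (by transposition) and then $F\in L^2(Q)$ by
\begin{equation}\label{adj}
\begin{cases}
L\theta+b\theta=\gamma^{-2}\varphi\ \text{ in }Q,\qquad\theta=\ell^{-2}\rho^2\dn\varphi\ \text{ on }\Sigma,\qquad\theta(0)=0,\\
L^*\varphi+a\varphi=\theta\chi_{\Od}+F\ \text{ in }Q.
\end{cases}
\end{equation}

\begin{proposition}\label{obs}
There is a geometric constant $K$ such that, for all $\varphi\in X$,
\begin{equation}\label{obsineq}
\|\varphi(0)\|_{H_0^1(\Omega)}+\|e^{-K/(T-t)}\theta\|_{L^2(Q)}\le C\cN,\qquad\cN:=\|\varphi\|_{L^1(Q_\omega)}+\|F\|_{L^2(Q)}.
\end{equation}
\end{proposition}

Before proving this inequality, we draw its consequence for \eqref{opt}.

\begin{proposition}\label{control}
If \eqref{D} holds, there are $h\in L^\infty(Q_\omega)$ and a solution $(y,q)$ of \eqref{opt} such that
\begin{equation}\label{bound}
y(T)=0,\qquad\|h\|_{L^\infty(Q_\omega)}+\|y\|_{L^2(Q)}\le CD .
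\end{equation}
\end{proposition}

\begin{proof}
By \eqref{obsineq}, the map $(F,\varphi|_{Q_\omega})\mapsto\langle y^0,\varphi(0)\rangle-\iint_{Q_d}y_d\theta$ is a well-defined linear form of norm at most $CD$ on a subspace of $L^2(Q)\times L^1(Q_\omega)$. The Hahn--Banach theorem gives $y$ and $h$ satisfying the bound in \eqref{bound} and
\[
\iint_QyF-\iint_{Q_\omega}h\varphi=\langle y^0,\varphi(0)\rangle-\iint_{Q_d}y_d\theta\qquad(\varphi\in X).
\]
Let $q\in X$ solve the second equation of \eqref{opt} with $q(T)=0$. Testing the equation of $\theta$ with $q$ gives
\[
\iint_{Q_d}\theta(y-y_d)=\gamma^{-2}\iint_Q\varphi q-\ell^{-2}\iint_\Sigma\rho^2\dn\varphi\,\dn q .
\]
Therefore, for every $\varphi\in X$,
\begin{equation}\label{weak}
\iint_Qy(L^*\varphi+a\varphi)=\langle y^0,\varphi(0)\rangle+\iint_Q(h\chi_\omega+\gamma^{-2}q)\varphi-\ell^{-2}\iint_\Sigma\rho^2\dn q\,\dn\varphi .
\end{equation}
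The functions with $\varphi(T)=0$ show that $(y,q)$ solves \eqref{opt}. Comparing \eqref{weak} with \eqref{transp} for general $\varphi$ then gives $y(T)=0$.
\end{proof}

Propositions \ref{saddle} and \ref{control} imply Theorem \ref{main}. It remains to prove Proposition \ref{obs}.

\subsubsection*{The Carleman estimates}

For $I=(t_1,t_2)\subset(0,T)$ with $|I|\le1$, put
\[
\sigma(t)=\frac1{t-t_1}+\frac1{t_2-t},\qquad\text{so that}\qquad\sigma\ge\frac4{|I|},\quad|\sigma'|\le\sigma^2,\quad|\sigma''|\le2\sigma^3 .
\]
We write $\|\cdot\|$, $\|\cdot\|_{B_j}$ and $\|\cdot\|_\partial$ for the $L^2$ norms on $\Omega\times I$, $B_j\times I$ and $\partial\Omega\times I$. Let $X_c$ consist of the elements of $X$ whose support in time is a compact subset of $I$.

We use the Fursikov--Imanuvilov estimate \cite{FI} in the following form. There is $\beta\in C^2(\overline\Omega)$, depending only on $\Omega$ and $B_1$, with $\min\beta>0$ and $\dn\beta>0$ on $\partial\Omega$, such that $W=e^{-\sigma(t)\beta(x)}$ satisfies
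\begin{equation}\label{FI}
\|\sigma^{3/2}Wu\|+\|\sigma^{1/2}W\nabla u\|\le C\big(\|W(u_t\pm\Delta u)\|+\|\sigma^{3/2}Wu\|_{B_1}\big)\qquad(u\in X_c).
\end{equation}
This is \cite[Lemma 1.3]{FG}, which holds for $s\ge s_0(|I|+|I|^2)$, with $\lambda$ fixed and $s=2s_0|I|$. In \eqref{FI} and in the next two lemmas the constants are geometric. In particular they do not depend on $I$.

We shall need the cut-offs $\eta_\eps(t)=\eta(\eps\sigma(t))$, extended by zero outside $I$. Here $0\le\eta\le1$ is smooth, $\eta=1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. They satisfy $|\eta_\eps'|\le C\sigma$, and $\eta_\eps\to1$, $\eta_\eps'\to0$ pointwise in $I$ as $\eps\to0$.

The first lemma recovers the boundary term that is usually discarded in the proof of \eqref{FI}.

\begin{lemma}\label{carl1}
For all $u\in X$,
\[
\|\sigma^{3/2}Wu\|+\|\sigma^{1/2}W\dn u\|_\partial\le C\big(\|WL^*u\|+\|\sigma^{3/2}Wu\|_{B_1}\big).
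\]
\end{lemma}

\begin{proof}
Replacing $u$ by $\eta_\eps u$ and letting $\eps\to0$, we may assume that $u\in X_c$. Set $w=Wu$ and $V=\sigma^2|\nabla\beta|^2+\sigma'\beta$, and let
\[
P_1=\Delta w+Vw,\qquad P_2=w_t+2\sigma\nabla\beta\cdot\nabla w .
\]
Then $P_1+P_2=-WL^*u-\sigma(\Delta\beta)w$. Integration by parts gives
\begin{align*}
\iint P_1P_2={}&\iint_{\partial\Omega\times I}\sigma\,\dn\beta\,|\dn w|^2+\iint\sigma\big(\Delta\beta\,|\nabla w|^2-2D^2\beta(\nabla w,\nabla w)\big)\\
&-\iint\big(\tfrac12V_t+\sigma\operatorname{div}(V\nabla\beta)\big)w^2 .
\end{align*}
The last two integrals are bounded by $C\|\sigma^{1/2}\nabla w\|^2+C\|\sigma^{3/2}w\|^2$, which is controlled by \eqref{FI}. The claim follows because $2P_1P_2\le(P_1+P_2)^2$, $\min_{\partial\Omega}\dn\beta>0$ and $\dn w=W\dn u$.
\end{proof}

The second lemma allows boundary values that are only in $L^2$. Its proof uses the duality method of Imanuvilov and Yamamoto \cite{IY}.

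\begin{lemma}\label{carl2}
If $|I|$ is smaller than a geometric constant, then $\theta=\mathcal S(G,g)$ satisfies
\[
\|W\theta\|\le C\big(\|\sigma^{-3/2}WG\|+\|Wg\|_\partial+\|W\theta\|_{B_1}\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{FI} to $\sigma^{-3/2}u$. The commutator term is at most $C\|\sigma^{-1/2}Wu\|$ and is absorbed for small $|I|$. Thus
\[
\|Wu\|\le C\big(\|\sigma^{-3/2}WLu\|+\|Wu\|_{B_1}\big)\qquad(u\in X_c).
\]
Let $A=\|W\theta\|$. By the Hahn--Banach theorem there are $z$ and $\xi$ such that
\[
\|\sigma^{3/2}W^{-1}z\|+\|W^{-1}\xi\|_{B_1}\le CA,\qquad\iint z\,Lu=\iint Hu\quad(u\in X_c),
\]
where $H=W^2\theta-\xi\chi_{B_1}$. Note that $\|W^{-1}H\|\le CA$. Take $u=\eta_\eps w$ with $w\in X$ and $w(0)=0$. Since $Lw$ runs through $L^2(Q)$, the function $\eta_\eps z$ coincides with the solution in $X$ of
\begin{equation}\label{zeq}
L^*(\eta_\eps z)=\eta_\eps H-\eta_\eps'z
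\end{equation}
that vanishes at $T$. In particular $Z=\sigma^{-1/2}W^{-1}\eta_\eps z$ belongs to $X_c$.

We have $\|\sigma^2Z\|\le CA$, and \eqref{zeq} gives $\|L^*Z\|\le C(A+\|\sigma\nabla Z\|)$. Integration by parts shows that
\[
\|\Delta Z\|\le\|L^*Z\|,\qquad\|\sigma\nabla Z\|^2\le\|\Delta Z\|\,\|\sigma^2Z\| .
\]
Hence $\|\Delta Z\|+\|\sigma\nabla Z\|\le CA$, uniformly in $\eps$. By \eqref{trace},
\[
\|W^{-1}\dn(\eta_\eps z)\|_\partial=\|\sigma^{1/2}\dn Z\|_\partial\le CA .
\]
Now test the equation of $\theta$ with $\eta_\eps z$:
\[
\iint\theta(\eta_\eps H-\eta_\eps'z)=\iint G\eta_\eps z-\iint_{\partial\Omega\times I}g\,\dn(\eta_\eps z)\le CA\big(\|\sigma^{-3/2}WG\|+\|Wg\|_\partial\big).
\]
Since $\sigma z\in L^2$, the left-hand side tends to $\iint\theta H\ge A^2-CA\|W\theta\|_{B_1}$. This proves the lemma.
\end{proof}

\subsubsection*{The observability inequality}

Under (H2) we need the propagation of smallness due to Vessella \cite{Ves}, in the form of \cite[Theorem 4]{AEWZ}. If $u$ is analytic in $B_4$ and $|\partial^\alpha u|\le AC_0^{|\alpha|}|\alpha|!$ there for all $\alpha$, then
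\begin{equation}\label{small}
\|u\|_{L^\infty(B_2)}\le CA^{1-\nu}\|u\|_{L^1(\omega\cap B_2)}^\nu,
\end{equation}
where $C$ and $\nu\in(0,1)$ depend only on $N$, $R$, $C_0$ and $|\omega\cap B_2|$. Since $|u|\le A$, we may assume that $\nu\le1/2$.

\begin{proof}[Proof of Proposition \ref{obs}]
For an interval $J$, let $E(J)=\|\varphi\|_{L^2(\Omega\times J)}+\|\theta\|_{L^2(\Omega\times J)}$. We consider concentric intervals $I_j=(t_0-j\delta,t_0+j\delta)$ with $I_3\subset(0,T)$ and $\delta\le\delta_0$. The number $\delta_0\le\min\{1,T\}/4$ will be taken small, depending on the same quantities as $C$. No constant below depends on $t_0$ or $\delta$.

\medskip\noindent\textit{Step 1. Observation from a ball.} We show that, with the geometric constant $K_0=2\max\beta$,
\begin{equation}\label{step1}
E(I_1)\le Ce^{K_0/\delta}\big(\|\varphi\|_{L^2(B_2\times I_2)}+\|F\|_{L^2(Q)}\big).
\end{equation}
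Take $I=I_2$, so that $\sigma\ge1/\delta$, and put $\Phi=\|\sigma^{3/2}W\varphi\|+\|\sigma^{1/2}W\dn\varphi\|_\partial$. Since $\sigma^2W\le C$, Lemmas \ref{carl1} and \ref{carl2} applied to \eqref{adj} give
\begin{align*}
\Phi&\le C\big(\delta^{3/2}\Phi+\|W\theta\|+\|F\|+\|\varphi\|_{B_1}\big),\\
\|W\theta\|&\le C\delta^{1/2}\big(\Phi+\|W\theta\|\big)+C\|\sigma^{-2}\theta\|_{B_1}.
\end{align*}
For $\delta_0$ small, it follows that
\begin{equation}\label{absorbed}
\Phi+\|W\theta\|\le C\big(\|F\|+\|\varphi\|_{B_1}+\|\sigma^{-2}\theta\|_{B_1}\big).
\end{equation}

We remove the last term by the local energy argument of \cite{dT}. Let $\zeta=\zeta_0(x)/\sigma(t)$, where $0\le\zeta_0\in C_c^\infty(B_2)$ and $\zeta_0=1$ on $B_1$. Then $\zeta$ vanishes at the ends of $I_2$, and $\zeta$, $\zeta_t$, $\nabla\zeta$, $\Delta\zeta$ are bounded independently of $\delta$. By interior regularity, $\theta_t$ and $D^2\theta$ belong to $L^2(B_2\times I_2)$. Multiplying the equation of $\theta$ by $\zeta^6\theta$ gives
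\[
\|\zeta^3\nabla\theta\|\le C\big(\|\zeta^2\theta\|+\|\varphi\|_{B_2}\big).
\]
Since $B_2\subset\Od$, multiplying the equation of $\varphi$ by $\zeta^4\theta$ gives
\begin{align*}
\|\zeta^2\theta\|^2&=\iint\varphi\,(L+a)(\zeta^4\theta)-\iint F\zeta^4\theta\\
&\le C\big(\|\varphi\|_{B_2}+\|F\|\big)\big(\|\varphi\|_{B_2}+\|\zeta^2\theta\|+\|\zeta^3\nabla\theta\|\big).
\end{align*}
Thus $\|\sigma^{-2}\theta\|_{B_1}\le\|\zeta^2\theta\|\le C(\|\varphi\|_{B_2}+\|F\|)$. On $I_1$ we have $\sigma\le2/\delta$, so \eqref{absorbed} implies \eqref{step1}.

\medskip\noindent\textit{Step 2. An interpolation inequality.} We claim that, for a geometric $\nu\in(0,1/2]$,
\begin{equation}\label{step2}
\|\varphi\|_{L^2(B_2\times I_2)}\le Ce^{2/\delta}\big(E(I_3)+\cN\big)^{1-\nu}\cN^\nu .
\end{equation}

Assume (H1). Let $\eta_0(t)$ equal $1$ on $I_2$, be supported in $I_3$ and satisfy $|\eta_0'|\le C/\delta$. Parabolic regularity gives $\|\eta_0\varphi\|_X\le C\delta^{-1}(E(I_3)+\cN)$. As $X\hookrightarrow L^{2+4/N}(Q)$ and $B_2\subset\omega$, H\"older's inequality between $L^1$ and $L^{2+4/N}$ proves \eqref{step2}.

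Assume (H2). On $\Omega\times I_3$, solve
\[
L^*\varphi_1=\theta_1+F,\qquad L\theta_1=\gamma^{-2}\varphi_1,
\]
with zero boundary values, $\varphi_1(t_0+3\delta)=0$ and $\theta_1(t_0-3\delta)=0$. Each scalar solution operator has norm at most $6\delta$ in $L^2$. So, if $36\delta_0^2M\le1/2$, a solution exists by contraction, and its $L^2$ norm is at most $C\|F\|_{L^2(Q)}$. The pair $U=(U_1,U_2)=(\varphi-\varphi_1,\theta-\theta_1)$ satisfies
\begin{equation}\label{const}
L^*U_1=U_2,\qquad LU_2=\gamma^{-2}U_1\qquad\text{in }B_5\times I_3,
\end{equation}
and is smooth there by interior regularity. For $\zeta\in C_c^\infty(B_5\times I_3)$, multiplication by $\zeta^2U$ gives
\[
\iint\zeta^2|\nabla U|^2\le\iint\big(\tfrac12|\partial_t(\zeta^2)|+\tfrac12|\Delta(\zeta^2)|+M\zeta^2\big)|U|^2 .
\]
The space derivatives of $U$ also solve \eqref{const}. We apply this inequality $j=|\alpha|$ times, each time reducing the radius by $R/j$ and the half-length of the time interval by $\delta/j$. Each step multiplies the norm by at most a geometric constant times $j+\sqrt{j/\delta}+\sqrt M$. Using $\sqrt{j/\delta}\le j+1/\delta$ and $x^j\le j!\,e^x$, we obtain
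\begin{align*}
\|\partial_x^\alpha U\|_{L^2(B_4\times I_2)}&\le C_1^j\,(j+1/\delta+M)^j\,\|U\|_{L^2(B_5\times I_3)}\\
&\le(eC_1)^j\,j!\,e^{M+1/\delta}\,\|U\|_{L^2(B_5\times I_3)},
\end{align*}
with $C_1$ geometric. The identity $\partial_tU_1=-\Delta U_1-U_2$ then bounds $\partial_t\partial_x^\alpha U_1$. Sobolev's inequalities in $t$ and $x$ cost a factor $C\delta^{-1/2}$ and a fixed number $i$ of space derivatives, and $(j+i)!\le2^{j+i}j!\,i!$. Hence
\[
\sup_{B_4\times I_2}|\partial_x^\alpha U_1|\le AC_0^{|\alpha|}|\alpha|!,\qquad A=Ce^{2/\delta}\big(E(I_3)+\cN\big),
\]
with $C_0$ geometric. We apply \eqref{small} to $U_1(t)$, square, and integrate over $I_2$. Since $2\nu\le1$,
\[
\|U_1\|_{L^2(B_2\times I_2)}\le CA^{1-\nu}\|U_1\|^\nu_{L^1(\omega\times I_2)}\le CA^{1-\nu}\cN^\nu .
\]
Adding the bound for $\varphi_1$ proves \eqref{step2}.

In both cases, \eqref{step1} and \eqref{step2} give, with $K_1=K_0+2$,
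\begin{equation}\label{three}
E(I_1)\le Ce^{K_1/\delta}\big(E(I_3)+\cN\big)^{1-\nu}\cN^\nu .
\end{equation}

\medskip\noindent\textit{Step 3. Iteration.} This step is a two-sided version of the telescoping method of \cite{Miller,PW}. Let $d(t)=\min\{t,T-t,\delta_0\}$, and let $I_j(t)$ be the intervals above with $t_0=t$ and $\delta=\nu d(t)/6$. Put
\[
K_2=\frac{12K_1}{\nu^2},\qquad\Xi=\sup_{0<t<T}e^{-K_2/d(t)}E(I_1(t))<\infty .
\]
For $s\in I_3(t)$ we have $d(s)\ge(1-\nu/2)d(t)\ge\frac34d(t)$. Hence $I_3(t)$ is covered by six intervals $I_1(s)$ with $s\in I_3(t)$, and
\[
E(I_3(t))+\cN\le6\exp\Big(\frac{K_2}{(1-\nu/2)d(t)}\Big)(\Xi+\cN).
\]
We insert this in \eqref{three}. Since
\[
\frac{1-\nu}{1-\nu/2}\le1-\frac\nu2\qquad\text{and}\qquad\frac{6K_1}{\nu}=\frac{\nu K_2}{2},
\]
we get $\Xi\le C(\Xi+\cN)^{1-\nu}\cN^\nu$, and therefore $\Xi\le C\cN$. For $0<\tau\le\delta_0$, the interval $(\tau,T-\tau)$ is covered by at most $C/\tau$ intervals $I_1(t)$ with $d(t)\ge\tau$. Thus
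\begin{equation}\label{interior}
E\big((\tau,T-\tau)\big)\le C\tau^{-1}e^{K_2/\tau}\cN .
\end{equation}

\medskip\noindent\textit{Step 4. The initial time.} Let $\tau\le\delta_0$. Take $\eta_0=1$ on $[0,\tau]$ and $\eta_0=0$ on $[2\tau,T]$, with $|\eta_0'|\le C/\tau$. With constants independent of $\tau$, parabolic regularity gives
\[
\|\eta_0\varphi\|_X\le C\big(\|\theta\|_{L^2(\Omega\times(0,\tau))}+\cN+\tau^{-1}E((\tau,2\tau))\big).
\]
On the other hand, \eqref{energy}, \eqref{trace} and the embedding $X\hookrightarrow C([0,T];H_0^1(\Omega))$ give
\[
\|\theta\|_{L^2(\Omega\times(0,\tau))}^2\le C\int_0^\tau\|\nabla\varphi\|_{L^2(\Omega)}\|\Delta\varphi\|_{L^2(\Omega)}\,dt\le C\tau^{1/2}\|\eta_0\varphi\|_X^2 .
\]
We fix $\tau$ small enough to absorb this term. Then \eqref{interior} yields
\[
\|\varphi(0)\|_{H_0^1(\Omega)}+\|\theta\|_{L^2(\Omega\times(0,T-\tau))}\le C\cN .
\]
Finally, let $K=4K_2$ and $\tau_i=2^{-i}\tau$ for $i\ge1$. By \eqref{interior}, the $L^2$ norm of $e^{-K/(T-t)}\theta$ on $\Omega\times(T-2\tau_i,T-\tau_i)$ is at most $C\tau_i^{-1}e^{-K_2/\tau_i}\cN$. Summing over $i$ proves \eqref{obsineq}.
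\end{proof}

\section{The case of slowly decaying targets}\label{sec:sharp}

The obstruction behind Theorem \ref{sharp} is local: in the ball $B$, the state solves a fourth-order equation whose only source is $y_d$. We build test functions for this equation from the singular caloric function used by Fern\'andez-Cara and Zuazua in \cite{FZ}. To pass from one equation to the other we use the classical Riemann function of the telegraph equation.

\begin{proof}[Proof of Theorem \ref{sharp}]
We may assume that $B$ is centred at $0$. Put
\[
P=L^*L-\gamma^{-2}=\Delta^2-\partial_t^2-\gamma^{-2}.
\]
Suppose that $y_d$ admits a robust Stackelberg null control for some $y^0$. By Proposition \ref{saddle}, there is a solution of \eqref{opt} with $a=b=0$ and $y(T)=q(T)=0$. Let $\Theta$ be smooth with compact support in $B\times(0,T]$. Testing the equation of $y$ with $L\Theta$ and that of $q$ with $\Theta$, we find
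\begin{equation}\label{nec}
\iint_Qy\,P\Theta=-\gamma^{-2}\iint_{Q_d}y_d\,\Theta .
\end{equation}

Choose $2\sqrt k<A<A'<r$, write $\tau=T-t$, and define
\[
u(x,s)=s^{-N/2}\exp\Big(\frac{A^2-|x|^2}{4s}\Big)\cos\frac{Ax_1}{2s},\qquad
\mathcal K(\tau,s)=\sum_{j\ge0}\frac{(s^2-\tau^2)^j}{(2\gamma)^{2j}(j!)^2}.
\]
Up to a constant, $u$ is the real part of the heat kernel at $x+iAe_1$, so $u_s=\Delta u$ for $s>0$. Termwise differentiation gives $\mathcal K_{ss}-\mathcal K_{\tau\tau}=\gamma^{-2}\mathcal K$. Also $\mathcal K(\tau,\tau)=1$, and $\mathcal K\ge1$ for $0\le\tau\le s$. For $0\le\eps\le1$, let
\[
w_\eps(x,\tau)=\int_\tau^T\mathcal K(\tau,s)\,u(x,s+\eps)\,ds .
\]
We use $\Delta^2u=u_{ss}$ and integrate by parts twice. The terms at $s=\tau$ cancel against those of $\partial_\tau^2w_\eps$, because $(\mathcal K_s+\mathcal K_\tau)(\tau,\tau)=0$. What remains is
\[
Pw_\eps=\mathcal K(\tau,T)\,u_s(x,T+\eps)-\mathcal K_s(\tau,T)\,u(x,T+\eps),
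\]
which is bounded on $B\times(0,T)$ uniformly in $\eps$.

Let $\zeta(x,\tau)$ be smooth, compactly supported in $B\times[0,T)$, and equal to $1$ for $|x|\le A'$ and $\tau\le T/2$. Set $\Theta_\eps=\zeta w_\eps$. Where $|x|\ge A'$ or $\tau\ge T/2$, each derivative of $w_\eps$ is bounded uniformly in $\eps$. Hence $P\Theta_\eps$ is uniformly bounded, and \eqref{nec} gives
\begin{equation}\label{ptwise}
\sup_{0<\eps\le1}\Big|\iint_{Q_d}y_d\,\Theta_\eps\Big|<\infty .
\end{equation}

Suppose that \eqref{ptwise} holds on a nonmeagre subset of $Y_k$. By the Banach--Steinhaus theorem, the functions $e^{-k/\tau}\Theta_\eps$ are bounded in $L^2$. Fatou's lemma then gives $e^{-k/\tau}\Theta_0\in L^2$. However, if $|x|\le\tau/A$, the cosine in $u(x,s)$ is at least $1/2$ for all $s\ge\tau$. Keeping only the range $\tau\le s\le\tau+\tau^2$, we obtain for small $\tau$
\[
\Theta_0(x,\tau)\ge c\,\tau^2e^{A^2/(4\tau)}\qquad(|x|\le\tau/A).
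\]
Since $A^2/4>k$, this is a contradiction.
\end{proof}

\section{The semilinear case}\label{sec:semi}

We use the following classical facts on the parabolic Sobolev spaces $W^{2,1}_s(Q)$, $1<s<\infty$; see \cite[Theorem IV.9.1 and Lemma II.3.3]{LSU}. If $c$ is bounded, the solution of $L^*w+cw=H$, $w|_\Sigma=0$, $w(T)=0$ satisfies $\|w\|_{W^{2,1}_s}\le C\|H\|_{L^s(Q)}$. For finite $s_1$ and $s_2$, the $W^{2,1}_s$ norm controls
\[
\|\nabla w\|_{L^{s_1}(Q)}\ \text{ if }\ \frac1{s_1}\ge\frac1s-\frac1{N+2},\qquad\quad\|w\|_{L^{s_2}(Q)}\ \text{ if }\ \frac1{s_2}\ge\frac1s-\frac2{N+2}.
\]
By duality, they give a gain of integrability for solutions by transposition.

\begin{lemma}\label{gain}
Let $\kappa=\frac{N+2}{N+1}$ and $2\le r<\infty$. Then
\[
\|\mathcal S(G,g)\|_{L^{\kappa r}(Q)}\le C\big(\|G\|_{L^r(Q)}+\|g\|_{L^r(\Sigma)}\big).
\]
\end{lemma}

\begin{proof}
Let $r'$ and $s$ be the exponents conjugate to $r$ and $\kappa r$. Then $\frac1s-\frac1{N+2}=\frac1{\kappa r'}$. For $H\in C_c^\infty(Q)$, the solution $w\in X$ of $L^*w=H$, $w(T)=0$ therefore satisfies
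\[
\|w\|_{W^{2,1}_s}+\|w\|_{L^{\kappa r'}(Q)}+\|\nabla w\|_{L^{\kappa r'}(Q)}\le C\|H\|_{L^s(Q)}.
\]
We apply the trace inequality $W^{1,1}(\Omega)\to L^1(\partial\Omega)$ to $|\nabla w|^{r'}$. Since $(r'-1)\kappa r=\kappa r'$, H\"older's inequality gives
\[
\iint_\Sigma|\dn w|^{r'}\le C\iint_Q|\nabla w|^{r'-1}\big(|\nabla w|+|D^2w|\big)\le C\|H\|_{L^s(Q)}^{r'} .
\]
The lemma now follows from \eqref{transp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{semi}]
Put $m=\inf f'$. Condition \eqref{cond} implies $\gamma>\gamma_*(m)\ge\gamma_*(\|f'\|_\infty)$. We can therefore apply Proposition \ref{control} under (H1) with
\[
M=\max\big\{1,\ \|f'\|_\infty,\ \ell_0^{-2},\ \gamma_*(\|f'\|_\infty)^{-2}\big\}.
\]

\medskip\noindent\textit{Step 1. A controlled solution of the optimality system.} We use a fixed point argument of the type introduced in \cite{FPZ}. For $z\in L^2(Q)$, let $a_z=\int_0^1f'(sz)\,ds$ and $b_z=f'(z)$. Let $\mathcal F(z)$ be the set of all $y$ for which there are $h$ and $q$ such that \eqref{opt} holds with $(a,b)=(a_z,b_z)$ and \eqref{bound} holds with the constant of Proposition \ref{control}. This set is nonempty and convex.

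For $y\in\mathcal F(z)$ we have $\|q\|_X\le CD$ and
\begin{equation}\label{repr}
y=e^{t\Delta}y^0+\mathcal S\big(h\chi_\omega+\gamma^{-2}q-a_zy,\ \ell^{-2}\rho^2\dn q\big).
\end{equation}
Since $\mathcal S$ is compact, all the sets $\mathcal F(z)$ lie in one compact convex subset of $L^2(Q)$.

The graph of $\mathcal F$ is closed. Indeed, let $z_j\to z$ and $y_j\to y$ in $L^2(Q)$, with $y_j\in\mathcal F(z_j)$. Along a subsequence, $a_{z_j}\to a_z$ and $b_{z_j}\to b_z$ boundedly and a.e., $h_j$ converges weakly-$*$ in $L^\infty(Q_\omega)$, and $q_j$ converges weakly in $X$. We can then pass to the limit in \eqref{weak}, in the equation of $q_j$ and in \eqref{bound}.

Kakutani's theorem, in its infinite-dimensional form, gives $y\in\mathcal F(y)$. As $a_yy=f(y)$, this $y$ is the state in \eqref{state} for a bounded leader $h$ and the pair \eqref{pair}. It satisfies $y(T)=0$, and
\begin{equation}\label{qeq}
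L^*q+f'(y)q=(y-y_d)\chi_{\Od},\qquad q(T)=0 .
\end{equation}

\medskip\noindent\textit{Step 2. Integrability of $q$.} Suppose that $2\le r\le p$ and $\|y\|_{L^r(Q)}\le CD_p$. By \eqref{bound}, this is true for $r=2$. Equation \eqref{qeq} gives
\[
\|q\|_{W^{2,1}_r}+\|\dn q\|_{L^r(\Sigma)}\le CD_p .
\]
Since $h$ is bounded, \eqref{repr} and Lemma \ref{gain} give the bound for $y$ with $\min\{\kappa r,p\}$ in place of $r$. After finitely many steps we reach $r=p$. As $\frac1p\le\frac3{N+2}$, we conclude that
\begin{equation}\label{qbound}
\|q\|_{L^{N+2}(Q)}\le CD_p .
\end{equation}

\medskip\noindent\textit{Step 3. The saddle inequalities.} Keep $h$ fixed, take any $(v,\psi)\in L^2(\Sigma)\times L^2(Q)$, and let $y+z$ be the state for $(\bar v+v,\bar\psi+\psi)$. Put $\mathcal R=f(y+z)-f(y)-f'(y)z$, so that $\mathcal R\in L^2(Q)$ and $|\mathcal R|\le\Lambda z^2/2$. Then
\[
Lz+f'(y)z=\psi-\mathcal R,\qquad z|_\Sigma=\rho v,\qquad z(0)=0 .
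\]
Testing with $q$ and using \eqref{pair} and \eqref{qeq}, we get
\[
\iint_{Q_d}(y-y_d)z=\gamma^2\iint_Q\bar\psi\psi-\ell^2\iint_\Sigma\bar vv-\iint_Qq\mathcal R .
\]
This yields the exact identity
\begin{equation}\label{ident}
J_r(\bar v+v,\bar\psi+\psi;h)-J_r(\bar v,\bar\psi;h)=\frac12\|z\|_{L^2(Q_d)}^2+\frac{\ell^2}2\|v\|_{L^2(\Sigma)}^2-\frac{\gamma^2}2\|\psi\|_{L^2(Q)}^2-\iint_Qq\mathcal R .
\end{equation}
We also have $Lz+cz=\psi$ with $c=\int_0^1f'(y+sz)\,ds\in[m,M]$. By \eqref{energy} and Lemma \ref{gain},
\[
\|z\|_{L^{2\kappa}(Q)}\le C\big(\|v\|_{L^2(\Sigma)}+\|\psi\|_{L^2(Q)}\big).
\]
Since $\frac1{N+2}+\frac1\kappa=1$, H\"older's inequality and \eqref{qbound} give
\[
\Big|\iint_Qq\mathcal R\Big|\le\frac{C_*\Lambda D_p}2\big(\|v\|_{L^2(\Sigma)}^2+\|\psi\|_{L^2(Q)}^2\big).
\]
This inequality defines $C_*$.

If $\psi=0$ and $v\ne0$, the right-hand side of \eqref{ident} is positive by \eqref{cond}. If $v=0$, the maximum principle gives $|z|\le Z$, where $LZ+mZ=|\psi|$ with zero initial and boundary values. Hence $\|z\|_{L^2(Q_d)}\le\gamma_*(m)\|\psi\|_{L^2(Q)}$, and by \eqref{cond} the right-hand side of \eqref{ident} is negative for $\psi\neq0$. So $(\bar v,\bar\psi)$ is a saddle point, with strict inequalities.

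If $(\tilde v,\tilde\psi)$ is any saddle point for $h$, then
\[
J_r(\bar v,\bar\psi;h)\le J_r(\tilde v,\bar\psi;h)\le J_r(\tilde v,\tilde\psi;h)\le J_r(\bar v,\tilde\psi;h)\le J_r(\bar v,\bar\psi;h).
\]
All these values coincide, and strictness forces $(\tilde v,\tilde\psi)=(\bar v,\bar\psi)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We end with two consequences of the proofs and with the limits of our results.

\begin{enumerate}
\item \textit{The origin of the threshold.} Proposition \ref{control} holds for every $\gamma>0$. The restriction $\gamma\ge\gamma_*$ in Theorem \ref{main} comes entirely from the game between the follower and the disturbance. The leader's problem adds no condition on the prices.

\item \textit{The problem without disturbance.} The proofs of Propositions \ref{obs} and \ref{control} remain valid with $\gamma^{-2}=0$. So, for $f=0$ and $\psi\equiv0$, the classical Stackelberg null control problem with a boundary follower is solvable for every $\ell>0$, provided that $|\omega\cap\Od|>0$ and \eqref{D} holds.

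\item \textit{On the hypotheses.} The overlap of $\omega$ and $\Od$ is used in Steps 1 and 2 of the proof of Proposition \ref{obs}, and we do not claim that it is necessary. Theorems \ref{main} and \ref{sharp} determine the order of the weight, but not the best constant $K$.

\item \textit{Nonlinear problems.} Theorem \ref{semi} gives existence and uniqueness of the saddle point for the leader that we construct, not for every $h\in L^2(Q_\omega)$. We do not know whether the dependence of \eqref{cond} on the data, or the extra integrability for $N\ge5$, can be avoided.
\end{enumerate}

\end{document}
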